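\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\pasep}[1]{P_{\mathrm{ASEP}}^{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lft}{\operatorname{left}}
\newcommand{\rgt}{\operatorname{right}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\ADD}{\mathrm{ADD}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Diameter of the Asymmetric Subtour Elimination Polytope:\\ How Far a Vertex Can Be from the Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the graph of the polytope $\pasep{n}$ of the Asymmetric Subtour Elimination Problem, the standard linear relaxation of the Asymmetric Traveling Salesman Problem on $n$ nodes. Vercesi et al.\ conjectured that every vertex of this polytope is adjacent to a tour. We determine the largest distance from a vertex to the set of tours, and the diameter, up to a polylogarithmic factor: both are $O(n)$ and $\Omega(n/\log^2 n)$. The upper bound holds although the polytope has dimension $\Theta(n^2)$ and exponentially many facets, and it extends to the symmetric subtour polytope. We also give a counterexample to the conjecture on nine nodes that can be checked by hand.
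\end{abstract}

\section{Introduction}

The graph of a linear relaxation, formed by its vertices and edges, is the space in which pivoting algorithms move. It governs the simplex method, and also the computer searches that look for vertices with a large integrality gap. Two of its basic parameters are its diameter and the number of pivots that may separate a fractional vertex from the integer ones. The literature gives the following picture.

\begin{itemize}
\item The integer hulls of the Traveling Salesman Problem have constant diameter. It is at most $2$ in the asymmetric case \cite{PR} and at most $4$ in the symmetric case \cite{RC}. Diameters are also well understood for some half-integral relaxations, such as the fractional matching polytope \cite{San}. For axial three-way transportation polytopes, whose vertices can be very complicated, a quadratic bound is known \cite{DKOS}.
\item For the subtour relaxations, work has concentrated on the structure and enumeration of the vertices \cite{BP,EM,Goe,SBG,VBMGG}. We know of no earlier polynomial upper bound on their diameter, and of no lower bound that grows with $n$. The general upper bounds do not help, because they depend on the number of facets \cite{KK} or on the denominators of the vertices \cite{KO}, and both are exponential here.
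\item Vercesi et al.\ \cite{VBMGG} search for large integrality gaps by pivoting between orbits of vertices. Their experiments led them to conjecture that \emph{every vertex is adjacent to a tour} \cite[Conjecture 1]{VBMGG}. As they observe, the neighborhood of a single tour would then determine all vertices up to symmetry. The analogous conjecture of Laurent and Poljak for the metric polytope was disproved by Deza and Indik \cite{DI}, who found a counterexample by computer.
\end{itemize}

\paragraph{The problem.}
Let $(V,A)$ be the complete digraph on $V=\{1,\dots,n\}$. For $I\subseteq A$ write $x(I)=\sum_{e\in I}x_e$. Let $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ be the sets of arcs leaving, entering and inside $S\subseteq V$. The polytope $\pasep{n}$ of the Asymmetric Subtour Elimination Problem (ASEP) consists of the vectors $x\ge0$ such that
\begin{align}
x(\delta^+(v))=x(\delta^-(v))&=1 &&\forall v\in V,\label{deg}\\
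x(\delta^+(S))&\ge 1 &&\forall\, \emptyset\ne S\subsetneq V.\label{sec}
\end{align}
Its integer points are the \emph{tours}. We speak of \emph{nodes} and \emph{arcs} of the digraph, and of \emph{vertices} and \emph{edges} of the polytope. A \emph{pivot} is a move along an edge. Let $\tau_n$ be the maximum, over all vertices, of the number of pivots needed to reach some tour. The conjecture states that $\tau_n\le1$.

\paragraph{Main contributions.}
Our main result is the following.

\begin{thm}\label{main}
There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$,
\[
c_1\frac{n}{\log^2 n}\;\le\;\tau_n\;\le\;\operatorname{diam}(\pasep{n})\;\le\;c_2\,n.
\]
\end{thm}

Thus a search that starts at a tour finds every orbit within depth $O(n)$, and almost linear depth is necessary. We also show that the conjecture already fails for $n=9$, and that the symmetric subtour polytope has diameter $O(n)$.

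The difficulty in the lower bound is degeneracy. One pivot at a degenerate vertex can change the support in many places, so it is not enough to start from a support that is far from Hamiltonian. We construct a vertex that simulates a sparse linear system whose right-hand sides involve random primes. We then prove that degeneracy can only build up slowly along any path from that vertex.

The paper is organized as follows. Section~\ref{sec:back} recalls the facts on tight sets that we need. Section~\ref{sec:nine} gives the example on nine nodes, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:constr} constructs the distant vertex, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:final} lists open questions.

\section{Background material}\label{sec:back}

Under \eqref{deg} we have $x(\delta^+(S))=x(\delta^-(S))=|S|-x(A(S))$. The set $S$ is \emph{tight} if this value is $1$. Fix a root $r\in V$. By taking complements, it suffices to impose \eqref{sec} for $S\subseteq V\setminus\{r\}$. Two such sets \emph{cross} if they intersect and neither contains the other.

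\begin{definition}[Hierarchy]
A \emph{hierarchy} is a family $\cL$ of pairwise non-crossing nonempty subsets of $V\setminus\{r\}$ that contains $V\setminus\{r\}$ and its singletons. We view it as a rooted tree. Its non-singleton members are its \emph{inner sets}, and $h(\cL)$ is their number. A set is \emph{compatible} with $\cL$ if it crosses no member. The \emph{class} $C(S)$ of an inner set $S$ consists of the arcs joining two different children of $S$. Its \emph{class equation} is $x(C(S))=\operatorname{ch}(S)-1$, where $\operatorname{ch}(S)$ is the number of children.
\end{definition}

The classes are disjoint and contain no arc at $r$. Under \eqref{deg}, the class equations together say that all members of $\cL$ are tight. A compatible set that is not a member is a union of at least two, but not all, children of some inner set. Counting the edges of the tree gives
\begin{equation}\label{tree}
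\sum_{S\text{ inner}}(\operatorname{ch}(S)-2)=n-2-h(\cL).
\end{equation}
The next lemma is standard uncrossing \cite{CFN,Goe}.

\begin{lemma}\label{uncross}
Let $x\ge0$ satisfy \eqref{deg}, and let $\cL$ be a hierarchy of sets that are tight at $x$.
\begin{enumerate}
\item[(a)] If $x$ satisfies \eqref{sec} for all sets compatible with $\cL$, then $x\in\pasep{n}$.
\item[(b)] Suppose that $x\in\pasep{n}$ and that $\cL$ is inclusion-maximal among the hierarchies of tight sets. Then the affine hull of the smallest face containing $x$ is defined by \eqref{deg}, the class equations, and the vanishing of the coordinates outside $\supp x$. If this face has dimension $d$, then
\[|\supp x|\le d+2n-2+h(\cL)\le d+3n-4.\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $T$ crosses $S\in\cL$, then $S\cap T$ and $S\cup T$ cross fewer members than $T$ does. Moreover, the incidence vectors satisfy
\[\chi^{A(S)}+\chi^{A(T)}+\chi^{I}=\chi^{A(S\cap T)}+\chi^{A(S\cup T)},\]
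where $I$ is the set of arcs between $S\setminus T$ and $T\setminus S$. If $T$ is violated, so is $S\cap T$ or $S\cup T$, and (a) follows by induction on the number of crossings. If $x$ is feasible and $T$ is tight, then $S\cap T$ and $S\cup T$ are tight and $x(I)=0$. The same induction shows that the equation of $T$ follows from those listed in (b). Finally, \eqref{deg} has rank at most $2n-1$ and implies the sum of the class equations.
\end{proof}

\section{A vertex of $\pasep{9}$ with no adjacent tour}\label{sec:nine}

Consider the point whose matrix form is
\[
x=\frac16\begin{pmatrix}
0&3&0&0&2&0&1&0&0\\
3&0&3&0&0&0&0&0&0\\
3&0&0&0&0&0&3&0&0\\
0&0&1&0&3&0&0&0&2\\
0&0&0&3&0&3&0&0&0\\
0&1&2&3&0&0&0&0&0\\
0&0&0&0&1&1&0&4&0\\
0&0&0&0&0&2&0&0&4\\
0&2&0&0&0&0&2&2&0
\end{pmatrix}.
\]
It satisfies \eqref{deg} and has $23$ nonzero entries.

\begin{thm}
The point $x$ is a vertex of $\pasep{9}$, and it is not adjacent to any tour.
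\end{thm}
\begin{proof}
Take $r=9$, $B_1=\{1,2,3\}$ and $B_2=\{4,5,6\}$. The following seven sets are the inner sets of a hierarchy. Below each we list the support arcs in its class.
\[
\begin{array}{c|c|c|c|c|c|c}
\{1,2\}&B_1&\{4,5\}&B_2&\{1,\dots,6\}&\{1,\dots,7\}&\{1,\dots,8\}\\\hline
12,21&23,31&45,54&56,64&15,43,62,63&17,37,75,76&78,86
\end{array}
\]
The tree is binary and each class has weight $1$, so $x$ is feasible by Lemma~\ref{uncross}(a).

Let $y$ be any solution of \eqref{deg} and the class equations that vanishes outside $\supp x$. Then $y_{23}=y_{31}=1-y_{21}$, so the four support arcs inside $B_1$ have value $1/2$. The same holds in $B_2$. Let $\mu$ be the total weight from $B_1$ to $B_2$. The weights from $B_1$ to $7$ and from $B_2$ to $B_1$ are both $1-\mu$. Hence
\begin{equation}\label{third}
y_{97}=y_{92}=y_{49}=\mu,\quad y_{89}=1-\mu,\quad y_{86}=\mu,\quad y_{78}=1-\mu,\quad y_{98}=\mu,
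\end{equation}
and the out-degree of node $9$ gives $3\mu=1$. The degree equations determine the remaining arcs. Thus $y=x$, and $x$ is a vertex.

A nonempty set $U\subseteq\{1,\dots,8\}$ meets both children of exactly $|U|-1$ inner sets. So $U$ is tight only if it contains the ends of all support arcs in these classes. Starting from the smallest member that contains $U$, the table shows that $U$ equals this member. Hence there are no other tight sets avoiding $r$.

Suppose that a tour $T$ is adjacent to $x$. Call a \emph{defect} an arc of $T$ outside $\supp x$, or one of the seven sets that is not tight at $T$. If there are $\nu$ defects of the first kind and $\nu'$ of the second, Lemma~\ref{uncross}(b) at the midpoint of the edge gives $23+\nu\le 1+16+(7-\nu')$. So there is at most one defect.

If $\{1,2\}$ and $B_1$ are tight at $T$ and $T$ uses only support arcs inside $B_1$, then it visits $B_1$ in the order $1,2,3$ or $3,1,2$. But no support arc enters $B_1$ at $1$ or leaves it at $2$. Therefore the defect is $\{1,2\}$, $B_1$, or an arc with an end in $B_1$. The same reasoning applies to $B_2$, so the defect is an arc between $B_1$ and $B_2$. The derivation of \eqref{third} is not affected by such an arc. It gives $3\mu=1$ for $T$, which is impossible.
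\end{proof}

\section{Reaching a tour in $O(n)$ pivots}\label{sec:upper}

We fix one arc at a time by walking in faces of bounded dimension. Progress of this kind, one entry at a time, is also the basis of the bound for axial transportation polytopes in \cite{DKOS}. Here a face of bounded dimension is cut out by many subtour constraints, and we have to control how often they interrupt the walk.

For a vertex $x$, let $h(x)$ be the maximum of $h(\cL)$ over the hierarchies of tight sets. A node other than $r$ is \emph{light} if it is incident with at most $30$ arcs of $\supp x$, and \emph{heavy} otherwise.

\begin{lemma}\label{pair}
Let $n\ge4$, let $x$ be a vertex and let $\cL$ be a hierarchy. There are distinct light nodes $a,b$ such that either
\begin{enumerate}
\item[(i)] $\{a\}$ and $\{b\}$ have the same parent, or
\item[(ii)] $\cL$ contains sets $S$, $S\cup\{a\}$ and $S\cup\{a,b\}$ with $a,b\notin S$.
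\end{enumerate}
\end{lemma}
\begin{proof}
Let $s$ be the number of heavy nodes and $g=n-1-s$ the number of light ones. Since $31s\le2(3n-4)$, we have $g>3s$. If (i) fails, exactly $g$ inner sets have a light child. Call an inner set \emph{plain} if it has two children, one of them a light node. By \eqref{tree}, at most $(h(\cL)-g)+(n-2-h(\cL))<s$ inner sets are not plain. So more than $2s$ are plain. Their other children are distinct, and fewer than $2s$ of them are heavy nodes or non-plain inner sets. Hence some plain set has a plain child, which is (ii).
\end{proof}

Contracting an arc $(a,b)$ identifies the face $x_{ab}=1$ of $\pasep{n}$ with $\pasep{n-1}$, because the constraints of sets that separate $a$ from $b$ hold automatically when $x_{ab}=1$.

\begin{lemma}\label{round}
Let $n\ge4$. From any vertex $x$, a bounded number of pivots leads either to a vertex $y$ with $h(y)>h(x)$, or to a vertex $y$ with $y_{ab}=1$ for some $a,b\ne r$ whose contraction $y/ab$ satisfies $h(y/ab)\ge h(x)-1$.
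\end{lemma}
\begin{proof}
Choose a hierarchy $\cL$ of tight sets with $h(\cL)=h(x)$, and $a,b$ as in Lemma~\ref{pair}. Put $\cL'=\cL$ in case (i) and $\cL'=\cL\setminus\{S\cup\{a\}\}$ in case (ii). In $\cL'$ the nodes $a,b$ have a common parent $S_0$. The \emph{parts} are $V\setminus S_0$ and the children of $S_0$ other than $\{a\}$ and $\{b\}$. A union of at least two, but not all, children of $S_0$ is called \emph{near}. Every other compatible set, apart from $\{a\}$ and $\{b\}$, is contained in a part or has its complement contained in a part. We call these sets \emph{far}.

Let $B$ consist of all arcs among $a$, $b$ and their neighbors in $\supp x$, so that $|B|\le62^2$. Let $Q$ be the face on which all members of $\cL'$ are tight and all arcs outside $B\cup\supp x$ vanish. By Lemma~\ref{uncross}(b), these equations and \eqref{deg} define an affine space of dimension at most $|B|+1$. By Lemma~\ref{uncross}(a), $Q$ is described in this space by the following inequalities.
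\begin{itemize}
\item \emph{Local}: $y_e\ge0$ for $e\in B$, $y_{ab}\le1$, and in case (ii) the constraints of the three near sets.
\item \emph{Far}: the other nonnegativity constraints, and the constraints of the far sets.
\item \emph{Stopping}: in case (i), the constraints of the near sets.
\end{itemize}

\emph{Claim. For every $y\in Q$ there is a point $y^*$ of the affine space that satisfies the local inequalities, has $y^*_{ab}=1$, and has the same slack as $y$ in every far inequality.}

We obtain $y^*$ by a fractional splitting-off operation. Put $\mu=1-y_{ab}-y_{ba}\ge0$. For $w\ne a,b$ put $\alpha_w=y_{wa}+y_{wb}$ and $\beta_w=y_{aw}+y_{bw}$. Both $\alpha$ and $\beta$ sum to $1+\mu$. If there is only one part, then $\mu=0$ and we put $\pi=0$. Otherwise each part $C$ is tight, and \eqref{sec} for $C\cup\{a,b\}$ gives $\alpha(C)+\beta(C)\le1+\mu$. By the supply--demand theorem there is then a matrix $\pi\ge0$ with row sums $\alpha$ and column sums $\beta$ such that $\pi_{wu}=0$ whenever $w,u$ lie in the same part. Set
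\[
y^*_{wu}=y_{wu}+\frac{\mu\,\pi_{wu}}{1+\mu},\qquad
y^*_{wa}=\frac{\alpha_w}{1+\mu},\qquad
y^*_{bu}=\frac{\beta_u}{1+\mu},\qquad y^*_{ab}=1
\]
for $w,u\notin\{a,b\}$, and give value $0$ to the other arcs at $a$ and $b$. This changes only arcs of $B$. It preserves \eqref{deg} and the weight leaving any subset of a part. In case (ii), the near set $\{a,b\}$ is tight at $y^*$, and the other two separate $a$ from $b$. The claim follows.

We now walk in phases, starting at $x$. Let $y$ be the current vertex of $Q$. We stop if $y_{ab}=1$ or if a stopping inequality is tight. Otherwise, let $R$ be the polyhedron defined in the affine space by the local inequalities and by equality in the far inequalities that are tight at $y$. Then $y$ is a vertex of $R$. Since $R$ is defined by a bounded number of inequalities, it has a bounded number of vertices. By the claim, one of them has coordinate $ab$ equal to $1$.

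Follow a shortest path in the graph of $R$ towards this vertex. End the phase on arrival, or as soon as a further far inequality or a stopping inequality becomes tight. Since $R\cap Q$ is a face of $Q$, the part traversed is a path in the graph of $Q$ and ends at a vertex. If we do not stop there, a new far inequality is tight, so the equations of the next phase define a space of smaller dimension. Hence there are at most $|B|+2$ phases.

If a stopping inequality is tight at the end, its set can be added to $\cL$, and $h(y)>h(x)$. Otherwise $y_{ab}=1$. Contracting $\cL'$ destroys at most the inner set $\{a,b\}$ in case (i), and none in case (ii). In both cases at least $h(x)-1$ inner sets remain.
\end{proof}

\begin{thm}\label{upper}
The diameter of $\pasep{n}$ is $O(n)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{round} repeatedly, and contract $(a,b)$ whenever the second outcome occurs. If $k$ is the current number of nodes, each application decreases the positive integer $2k-h$. After at most $2n$ applications we have $k=3$, and then every vertex is a tour.

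Moving one node of a tour to another position changes the successors of exactly three nodes. The two tours then differ by a single alternating cycle, so they are adjacent on the assignment polytope, and hence on $\pasep{n}$. Any two tours are joined by at most $n$ such moves.
\end{proof}

\begin{thm}
The symmetric subtour polytope, given by $x\ge0$, $x(\delta(v))=2$ and $x(\delta(S))\ge2$ on the complete undirected graph with $n$ nodes, has diameter $O(n)$.
\end{thm}
\begin{proof}
We describe the changes to the argument, and call the edges of the complete graph \emph{links}. Instead of contracting, we keep a partition of $V$ into $k$ paths whose links are fixed to $1$. Initially the paths are single nodes. They play the role of the nodes, and one of them is the root.

Uncrossing works as before. The initial segments of the paths are tight, so only unions of paths need to be considered. A vertex is thus determined by at most $2k$ degree equations and $k-2$ class equations, and has at most $3k-2$ support links between different paths. This is enough for the proof of Lemma~\ref{pair}.

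In Lemma~\ref{round}, the arc $(a,b)$ becomes a link between an end of the path $a$ and an end of the path $b$. To prove the claim, let $1-\mu$ be the weight between $a$ and $b$, and let $\gamma_w$ be the weight between $a\cup b$ and an outside node $w$. Then $\gamma$ sums to $2+2\mu$. If there is one part, then $\mu=0$. Otherwise $\gamma(C)\le1+\mu$ for each part $C$, so there are weights $\pi\ge0$ on links between different parts with degree $\gamma_w$ at each $w$. Add $\mu\pi/(1+\mu)$ to $y$, and join $a$ and $b$ into one path. Replace their outside links by giving weight $\gamma_w/(2+2\mu)$ to the link from $w$ to each end of the new path. The degrees and the far cuts are preserved. In case (ii), $a\cup b$ is tight, and the other two near sets satisfy their constraints because each of $a,b$ has weight at most $1/2$ towards $S$. The walk is unchanged.

When $k=3$, the face has a bounded number of vertices and contains a tour. Finally, tours that differ by a $2$-exchange are adjacent, since fixing all other links leaves a segment. At most $n$ such exchanges join any two tours.
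\end{proof}

\section{Constructing a vertex far from the tours}\label{sec:constr}

From now on $n$ is large and $r=n$. We work in the face where all sets $\{1,\dots,v\}$ are tight. Its integer points are the pyramidal tours, and its points are pairs of flows that share the node capacities. Two-commodity flows are known to encode linear systems \cite{Itai}. We need an encoding that also has the largest possible support and has no accidental relation at any node.

\subsection{The linear system}

Fix a large constant $M$, and then a large constant $C_0$. Put $\ell=\lceil C_0\log n\rceil$ and $N=\lfloor(n-2)/\ell\rfloor$. Divide the \emph{interior} nodes $2,\dots,n-1$ into $N$ consecutive intervals, called \emph{gadgets}, each with between $\ell$ and $2\ell$ nodes.

We use the following consequence of \cite[Theorem 4.16]{HLW}. There is a constant $0<\varepsilon\le1/200$ such that, for all large $N$, some $64$-regular bipartite graph with $N$ vertices on each side has the property that every set $J$ of at most $2\varepsilon N$ left vertices has at least $62|J|$ neighbors. At least $60|J|$ of these have exactly one neighbor in $J$.

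Using a perfect matching, label both sides by $1,\dots,N$ so that $j$ is adjacent to $j$. Indices are taken modulo $N$. Let $K_j=\{j+1,\dots,j+8\}$, let $\Gamma_j$ be the set of neighbors of the left vertex $j$ outside $K_j$, and put $D_j=\Gamma_j\cup K_j$. Then $|D_j|\le72$, each index lies in at most $72$ sets $D_j$, and
\begin{equation}\label{unique}
\text{if $|J|\le2\varepsilon N$, then at least $52|J|$ indices lie in exactly one of the sets $\Gamma_j$, $j\in J$.}
\end{equation}
Define linear forms on $\mathbb{R}^N$ by
\[
u_j(z)=128z_j-\sum_{i\in\Gamma_j\setminus\{j\}}z_i,\qquad Z(z)=\sum_{i=1}^N z_i.
\]
Fix $N$ disjoint pools of $n^4$ primes in $[n^6,2n^6]$, and let $p_j$ belong to the $j$-th pool. The primes will be chosen in Lemma~\ref{generic}. By diagonal dominance and the signs of the coefficients, the system
\begin{equation}\label{system}
u_j(z)=\frac1{Mp_j}\qquad(j=1,\dots,N)
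\end{equation}
has a unique solution, and this solution satisfies $0<z_i\le1/(64Mn^6)$.

\subsection{The support digraph}

We define a set $E$ of arcs. An arc $(u,v)$ is \emph{forward} if $u<v$ and \emph{backward} otherwise. At each interior node $v$ we impose three \emph{node equations} on the arcs of $E$:
\begin{itemize}
\item the forward flow is conserved;
\item the backward flow is conserved;
\item the \emph{throughput} of $v$, which is the sum of these two flows through $v$, equals $1$.
\end{itemize}
Let $\lft(v)$ and $\rgt(v)$ be the sets of arcs of $E$ joining $v$ to smaller and to larger nodes. For a vector supported on $E$, the node equations are equivalent to the degree equations of $v$ together with either one of $x(\lft(v))=1$ and $x(\rgt(v))=1$.

\paragraph{Backward arcs.}
These form arc-disjoint monotone paths, called \emph{registers}, which we read from left to right. Each interior node is a \emph{station} or a \emph{junction}. At a station, one register passes through. At a junction, one register splits into two \emph{branches}, or two branches merge into one register. By conservation each register carries a single value, which we denote by the same letter, and the values add up at junctions.

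There are $N$ \emph{global} registers $z_1,\dots,z_N$, which run from node $1$ to node $n$. Two more registers, the \emph{trunk} and the \emph{relay}, start at node $1$. Each gadget receives a trunk and a relay and passes on new ones, and the last two end at node $n$. To \emph{emit} a register is to split the trunk into this register and a new trunk. To \emph{absorb} a register is to merge it with the trunk.

\paragraph{Forward arcs.}
The interior nodes are divided into \emph{blocks} of one, two or three consecutive nodes. The forward arcs are the \emph{steps} $(v,v+1)$, except for one omitted step per gadget, and the following \emph{skips}. A block $\{v\}$ has the skip $(v-1,v+1)$. A longer block has the skip $(v-1,v+2)$ for each two consecutive nodes $v,v+1$ in it.

By conservation, the total forward flow across the gap between consecutive nodes is the same throughout a gadget. Write it as $1-\sigma$, and put $W'=W-\sigma$ for each register $W$. In the final point $\sigma=0$, but Lemma~\ref{generic} requires arbitrary $\sigma$. The steps are determined by $\sigma$ and the skips. If the backward flow through $v$ is $W$, the throughput equation says that the skips jumping over $v$ sum to $W'$.

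\paragraph{Instructions.}
A gadget is a sequence of instructions of the following kinds.
\begin{itemize}
\item A one-node block, which is a junction or an \emph{idle} station of $z_{j+1}$.
\item $\EQ(W_1,W_2)$ is a block of two stations, of $W_1$ and $W_2$. It imposes $W_1=W_2$.
\item $\ADD(W_1,W_2;W_3)$ is a block of three stations, of $W_1,W_3,W_2$ in this order. Its skips carry $W_1'$ and $W_2'$, and it imposes $W_3'=W_1'+W_2'$.
\item The \emph{complement} consists of two one-node blocks, with the step between them omitted. If the backward flows through them are $W_1$ and $W_2$, it imposes $W_1'+W_2'=1-\sigma$.
\end{itemize}
In gadget $j$, each instruction is preceded by a station of $z_{j+7}$ and followed by a station of $z_{j+6}$. These two stations are one-node blocks, called \emph{spacers}.

\paragraph{The program of gadget $j$.}
Write $c=z_{j+1}$, $m=z_{j+2}$, $q=z_{j+3}$ and $q_+=z_{j+4}$. Let $Q$ be the incoming relay. Gadget $1$ starts with the additional instruction $\EQ(Q,q)$.
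\begin{enumerate}
\item Emit $P_1$ and impose $\EQ(P_1,c)$. Apply the complement. At its first node the trunk $T_1$ splits into a new trunk $T_2$ and a register $X_1$. At its second node $X_1$ and $P_1$ merge into $X$.
\item Emit $Y$. For $i=2,\dots,M-1$, emit $Y_i$ and impose $\EQ(Y_i,Y)$. Impose $\ADD(Y,c;T_3)$, where $T_3$ is the current trunk. Absorb $Y_{M-1},\dots,Y_2$.
\item Emit the new relay $Q_+$, impose $\EQ(Q_+,q_+)$, and absorb $Q$. Emit $P_2$, impose $\EQ(P_2,c)$, and merge $P_2$ and $Y$ into $R$.
\item Compute registers $G,H$ with
\[G'=128p_jz_j',\qquad H'=R'+X'+p_j\sum_{i\in\Gamma_j\setminus\{j\}}z_i'.\]
Emit $L$ and impose $\ADD(L,G;H)$. Compute registers with $R_1'=ML'$ and $R_2'=Mc'+(M-2)X'$. Impose $\EQ(R_1,R_2)$. The throughput equation at the second node of this block is \emph{check $j$}.
\end{enumerate}
The computations in Stage 4 consist of $O(M+\log n)$ additions, where multiplication by $p_j$ is done by doubling and adding. To add $W_1$ and $W_2$, which may be the same register, we emit $W_3,W_4,W_5$ and impose
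\begin{equation}\label{macro}
\ADD(W_1,m;W_3),\qquad\ADD(W_3,W_2;W_4),\qquad\ADD(W_5,m;W_4).
\end{equation}
Then $W_5'=W_1'+W_2'$. The registers $R$ and $X$, and those emitted in Stage 4, are absorbed after their last use. Hence the number of them present at one time is bounded independently of $M$ and $n$.

For large $C_0$ the program uses at most $\ell-18$ nodes. We fill the gadget to its prescribed size with idle instructions ($3$ nodes each, including spacers) and sequences ``emit $W$, impose $\EQ(W,c)$, absorb $W$'' ($10$ nodes each).

The following properties are read off from the construction.
\begin{enumerate}
\item[(E1)] Each interior node has at most $7$ arcs, including a forward and a backward arc on each side. No arc joins $1$ and $n$.
\item[(E2)] Consecutive interior nodes are joined by exactly one arc, which is either a step or the arc $X_1$.
\item[(E3)] Each gadget has $O(1)$ \emph{boundary arcs}, that is, arcs with exactly one end in it. Each gap in it is crossed by $O(1)$ arcs with both ends in it.
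\item[(E4)] $|E|=3n-4$.
\end{enumerate}
To verify (E4), let $s$ be the number of splits and $s'$ the number of blocks with more than one node. There are $n-1-N$ steps, $n-2-s'$ skips and $(N+2)+(n-2)+s$ backward arcs. In each gadget, every emitted register is matched by one such block, and the split of the complement is matched by the block of the check. With the additional block of gadget $1$, this gives $s'=s+1$.

\subsection{Properties of the construction}

\begin{lemma}\label{gadget}
Give check $j$ an arbitrary right-hand side $\theta$. Values on the boundary arcs of gadget $j$ extend to a solution of its node equations if and only if they satisfy a linear system that does not depend on $p_j$ or $\theta$, together with
\[Mp_j\,u_j(z')=\theta.\]
The extension is unique.
\end{lemma}
\begin{proof}
The fixed system consists of the following conditions.
\begin{itemize}
\item The total forward flow $1-\sigma$ is the same at both ends, and the skips over the first and last node carry $z'_{j+7}$ and $z'_{j+6}$.
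\item Each global register that visits the gadget has the same value on both sides. The set of these registers does not depend on $p_j$.
\item The sum of trunk and relay is the same on both sides, $Q_+=q_+$, and $Q=q$ if $j=1$.
\end{itemize}
Given these, the instructions other than $\EQ(R_1,R_2)$ determine all the registers, and hence all arcs, and impose no further condition. Indeed, Stage 1 gives $X=1+\sigma-T_1$ and
\[T_2=T_1-(X-c)=1-2X'+c'.\]
Stage 2 gives $T_2=(M-1)Y+T_3=MY+c'$, so that $Y=(1-2X')/M$. Every later register is given explicitly by its instruction. In particular $R'=Y+c'$ and $L'=Y+c'+X'-p_ju_j(z')$. The skip in $\EQ(R_1,R_2)$ carries $R_1'$, so the throughput at the second node of this block is
\[1+R_2'-R_1'=Mp_j\,u_j(z').\qedhere\]
\end{proof}

Let $\Sigma_0$ be the system on $\mathbb{R}^A$ formed by all node equations, the degree equations of nodes $1$ and $n$, and the equations $x_e=0$ for $e\notin E$. Let $\Lambda$ be the solution set of $\Sigma_0$ without the $N$ checks. On $\Lambda$ the equations of node $1$ give $\sigma=0$, and each gadget receives the relay $q$ and the trunk $1-Z-q$. By Lemma~\ref{gadget}, $\Lambda$ is an affine space with coordinates $z\in\mathbb{R}^N$, on which the checks become \eqref{system}. So $\Sigma_0$ has a unique solution $x^0$.

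\begin{lemma}
The point $x^0$ is a vertex of $\pasep{n}$ with support $E$.
\end{lemma}
\begin{proof}
We have $X_1=Z+q>0$ and $X=Z+q+c=o(1)$. Hence $T_1$, $T_2$ and $Y$ are positive, and so are the trunks $kY+c$, $k\ge1$, of Stage 2. Also $L=c+(1-2/M)X>0$. All registers emitted in Stages 3 and 4, and $R$, are therefore positive, and they are at most $6/M$. Since few of them are present at one time, the trunk stays positive if $M$ is large. So all backward arcs and all skips are positive.

Consider a step between interior nodes $v$ and $v+1$. The skips across this gap sum to at most the backward flow through $v$ plus that through $v+1$. By (E2), these two flows cross the gap on different arcs. The total backward flow across the gap is $1$ and includes other global registers, so the step is positive. The first and last steps have the form $1-z_i$ and are positive too.

The sets $\{1,\dots,v\}$, $2\le v<n$, are the inner sets of a binary hierarchy, whose class equations on $E$ are $x(\lft(v))=1$. Lemma~\ref{uncross}(a) shows that $x^0$ is feasible. It is a vertex because $\Sigma_0$ follows from its tight constraints.
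\end{proof}

For a linear functional $a$ on $\mathbb{R}^A$, let $\bar a$ be the linear part of its restriction to $\Lambda$. It is a linear form in $z$. If $a$ involves only arcs with an end in gadget $j$, then $\bar a$ is a combination of $Z$ and the $z_i$, $i\in D_j$. Its class modulo $\operatorname{span}\{u_j,Z\}$ is its \emph{symbol} in gadget $j$.

A set of arcs of $E$ at a node $v$ is \emph{trivial} if it consists of none of them, all of them, the entering ones, the leaving ones, $\lft(v)$, or $\rgt(v)$.

\begin{lemma}\label{symbol}
If $v$ lies in gadget $j$ and $I$ is a nontrivial set of arcs of $E$ at $v$, then $x(I)$ has a nonzero symbol in gadget $j$.
\end{lemma}
\begin{proof}
Symbols lie in $\mathbb{R}^{K_j}\oplus(\mathbb{R}^{\Gamma_j}/\mathbb{R}u_j)$. We first check that the two branches of each junction, and the two summands of each $\ADD$, have linearly independent symbols.

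In Stages 1 and 2 the symbols are
\[
P_1\equiv c,\quad T_1\equiv-q-c,\quad X_1\equiv q,\quad X\equiv q+c,\quad T_2\equiv-2q-c,\quad Y\equiv-\tfrac2M(q+c).
\]
The pairs $(P_1,T_1)$, $(X_1,T_2)$, $(X_1,P_1)$, $(Y,kY+c)$, $(Y,c)$ and $(Y,P_2)$ are independent. So is the pair formed by $Q_+\equiv q_+$ and the trunk $(M-1)Y+c-q_+$. From then on the trunk involves $q_+$, while the registers emitted or absorbed do not. It thus suffices that their symbols are nonzero.

The operands and results in Stage 4 do not involve $m$. Each is a positive multiple of $z_j$, a positive multiple of a partial sum of the $z_i$ with $i\in\Gamma_j\setminus\{j\}$, or has a positive coefficient on $c$. So their symbols are nonzero. In each $\ADD$ of \eqref{macro} exactly one summand involves $m$, and so do $W_3$ and $W_4$. Finally $L$ involves $c$ and $G$ does not. This completes the check. In particular, every register and every skip has a nonzero symbol.

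Call the following arcs at $v$ \emph{free}: one backward arc if $v$ is a station, the two branches if it is a junction, and the skips with an end at $v$. At a node of the complement, we exclude the skip over its other node. Exactly three arcs at $v$ are not free.

The symbols of the free arcs are independent. At a node of an instruction they consist of one nonzero symbol or one of the pairs above, together with at most the two spacer symbols $z_{j+6}$ and $z_{j+7}$. These two variables occur in no register used by an instruction. At a spacer they consist of its own variable, the symbol of a skip of the adjacent instruction, and at most one different variable among $z_{j+5},\dots,z_{j+8}$.

Consequently the linear relations among the symbols of the arcs at $v$ are spanned by the three node equations. Such a relation has a constant coefficient on each of the four groups forward-left, forward-right, backward-left and backward-right. The two forward coefficients have the same sum as the two backward coefficients. The six $0/1$ vectors of this form are the trivial sets.
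\end{proof}

\section{Lower bound on the distance to the tours}\label{sec:lower}

\begin{definition}[Variant]
A \emph{$k$-variant} is a system obtained from $\Sigma_0$ by deleting the node equations of at most $k$ nodes, deleting at most $k$ of the equations $x_e=0$, and adding \emph{extra} equations $x(I)=t$. Here $\emptyset\ne I\subseteq A$, $t\in\{0,\dots,n\}$, and the sets $I$ have total size at most $k$.
\end{definition}

The union of two $k$-variants is a $2k$-variant. Put $k_0=\lfloor\varepsilon N/72\rfloor$.

\begin{definition}[Anomaly]
An interior node $v$ is \emph{anomalous} at a point $y$ if $y(I)\in\{0,1\}$ for some nontrivial set $I$ of arcs of $E$ at $v$.
\end{definition}

By (E1), a single arc is a nontrivial set. So every interior node is anomalous at a tour. We show that few anomalies force the next pivot to be described by a small variant, and that such pivots create anomalies slowly.

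\subsection{Edges at a vertex with few anomalies}

\begin{lemma}\label{edges}
Let $y$ be a vertex of $\pasep{n}$ with at most $s$ anomalous nodes, where $s\ge1$. The line through any edge at $y$ is the solution set of an $O(s)$-variant.
\end{lemma}
\begin{proof}
Let $E'\supseteq\supp y$ be the support of the midpoint of the edge, and let $\cL$ be a maximal hierarchy of sets that are tight at the midpoint. We restrict all classes to $E'$. By Lemma~\ref{uncross}(b), the line is defined on $E'$ by the degree equations and the class equations.

The interior ends of an arc in $E\setminus E'$ are anomalous, so $d:=|E\setminus E'|\le7s$. Let $\nu=|E'\setminus E|$, and let $w$ be the number of class equations that coincide with a degree equation. Counting ranks and using (E4) gives $3n-4-d+\nu-1\le2n-1+h(\cL)-w$, that is,
\begin{equation}\label{count}
\nu+w+(n-2-h(\cL))\le d+2.
\end{equation}
Call a node \emph{special} if it is anomalous, is an end of an arc in $E'\setminus E$, or is node $1$. There are $O(s)$ special nodes.

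\emph{Most nodes keep their equations.} Suppose that an inner set has two children, one of them a node $v$ that is not special. Its class is a set of arcs of $E$ at $v$ with $y$-weight $1$. So it consists of the entering arcs, the leaving arcs, $\lft(v)$ or $\rgt(v)$. In the last two cases we call $v$ \emph{regular}, of \emph{left type} or \emph{right type} respectively. All other interior nodes are \emph{irregular}.

By (E1) and (E2), none of these four sets joins $v$ to just one interior node and to no other node. Hence each inner set of size two contains a special node. By \eqref{tree} and \eqref{count}, only $O(s)$ inner sets have three or more children. So there are $O(s)$ minimal inner sets, and therefore $O(s)$ inner sets with two or more inner children. Each of the remaining $n-O(s)$ inner sets has as children one inner set and one node, and these nodes are distinct. Discarding the special ones and at most $w$ others shows that only $O(s)$ nodes are irregular.

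\emph{Most gadgets have left type.} Classes are disjoint and contain no arc at $n$. Hence:
\begin{equation}\label{prop}
\text{a regular node joined in $E$ to $n$, or to a larger node of left type, has left type.}
\end{equation}
The last node of gadget $j$ is a station of $z_{j+6}$. Suppose that all stations of this register and all nodes of gadget $j$ are regular. Apply \eqref{prop} from $n$ back along the register, and then back through the gadget using (E2). This shows that all nodes of the gadget have left type. An irregular node spoils the hypothesis for at most two values of $j$. So all gadgets, apart from $O(s)$ \emph{bad} ones, consist of nodes of left type.

\emph{The other classes are small.} We count the arcs of $E'$ that avoid $n$ and lie in the class of no regular node. Only $O(s)$ of them are outside $E$. Each of the others has its larger end in a bad gadget. By (E1) and (E3), only $O(s)$ of these are boundary arcs of that gadget or have an irregular end. Any remaining arc joins a node of left type to a larger node of right type in the same bad gadget. It therefore crosses a gap that is next to an irregular node or at which the type changes. By \eqref{prop}, the type changes at most once along a run of consecutive regular nodes. So the bad gadgets contain $O(s)$ such gaps, and (E3) bounds the number of these arcs by $O(s)$.

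Now delete from $\Sigma_0$ the node equations of the irregular nodes and the equations $x_e=0$ for $e\in E'\setminus E$. Add the equations $x_e=0$ for $e\in E\setminus E'$, the degree equations on $E'$ of the irregular nodes, and the class equations that belong to no regular node. This $O(s)$-variant defines the line.
\end{proof}

\subsection{Choosing the primes}

A \emph{dependency} of a system is a linear combination of its left-hand sides that vanishes identically.

\begin{lemma}\label{generic}
The primes $p_1,\dots,p_N$ can be chosen so that every dependency of every consistent $k_0$-variant has nonzero multipliers on at most $\varepsilon N$ checks.
\end{lemma}
\begin{proof}
Choose the primes independently and uniformly from their pools. A variant is specified by listing its deleted nodes, the arcs of its deleted equations $x_e=0$, and its extra equations. A gadget is \emph{touched} if it contains a listed node or an end of a listed arc. At most $5k_0$ gadgets are touched. A \emph{pattern} consists of these lists and the primes of the touched gadgets. There are at most $n^{30k_0}$ patterns.

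Fix a pattern, and let $U$ be the set of untouched gadgets. For $j\in U$, replace the right-hand side of check $j$ by $p_j\beta_j$. Let $\mathcal{B}\subseteq\mathbb{R}^U$ be the set of $\beta$ for which the resulting system is consistent. The variant itself is consistent exactly when $(1/p_j)_{j\in U}\in\mathcal{B}$.

The key point is that $\mathcal{B}$ does not depend on the primes $p_j$, $j\in U$. The arcs of $E$ inside an untouched gadget occur only in its own node equations. Eliminating them by Lemma~\ref{gadget} leaves a fixed system on its boundary arcs, together with $Mu_j(z')=\beta_j$. The prime affects only the names of the nodes at which these boundary arcs end, and no such arc is listed. The other arcs with an end in the gadget are fixed to $0$.

We may assume that $\mathcal{B}\ne\emptyset$. Compute $\mathcal{B}$ using any one choice of the untouched primes. The coefficient matrix has entries $0,\pm1$ and fewer than $n^2$ columns. So its left kernel has an integer basis with entries at most $(n^2)!$ in absolute value. This describes $\mathcal{B}$ by equations
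\[\sum_{j\in U}a_j\beta_j=a_0\]
with integer coefficients and $|a_j|\le2^{n^3}$ for $j\in U$. Call $j$ \emph{bound} if $a_j\ne0$ in one of these equations, and fix such an equation for each bound $j$.

If $(1/p_j)_{j\in U}\in\mathcal{B}$, then $p_j$ divides $a_j$ for each bound $j$, because the primes are distinct. Since $a_j$ has at most $n^3$ prime factors, each of these independent events has probability at most $1/n$. Thus a pattern with more than $\varepsilon N/2$ bound indices occurs and gives a consistent variant with probability at most $n^{-\varepsilon N/2}$. As $30k_0<\varepsilon N/2$, there is a choice of primes for which this happens for no pattern.

For this choice, consider a dependency of a consistent variant. It gives an equation valid on $\mathcal{B}$, in which the coefficient of $\beta_j$ is $p_j$ times the multiplier of check $j$. If $j\in U$ is not bound, then $\beta_j$ varies freely on $\mathcal{B}$, so this multiplier is zero. At most $\varepsilon N/2+5k_0\le\varepsilon N$ checks remain.
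\end{proof}

We fix these primes from now on.

\subsection{A potential that grows by at most one per pivot}

A linear form in $z$ is \emph{short} if it equals $\sum_j\omega_ju_j$ with at most $\varepsilon N$ nonzero coefficients $\omega_j$. These coefficients are unique, since the $u_j$ form a basis. A space $F$ of forms is \emph{narrow} if it is contained in $\operatorname{span}(\{Z\}\cup\{z_i:i\in W\})$ for some index set $W$ with $|W|\le\varepsilon N$. The next proof uses unique neighbors in the way that is standard for expander codes \cite{SS}.

\begin{lemma}\label{short}
The short forms in a narrow space $F$ constitute a subspace $F_{\mathrm{sh}}$.
\end{lemma}
\begin{proof}
Let $f=\sum\omega_ju_j$ be the sum of two short forms in $F$, and let $J=\supp\omega$. Then $|J|\le2\varepsilon N$. Some index lies outside $W$ and outside all $\Gamma_j$, $j\in J$, because $129\varepsilon<1$. The coefficient of $f$ at this index is zero, so $f$ is a combination of the $z_i$, $i\in W$, alone. Every index counted in \eqref{unique} has a nonzero coefficient in $f$. Hence $52|J|\le|W|\le\varepsilon N$, and $f$ is short.
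\end{proof}

Put $\varphi(F)=\dim(F/F_{\mathrm{sh}})$. This is monotone under inclusion of narrow spaces. For a $k_0$-variant $\Sigma$, let $F(\Sigma)$ be spanned by $Z$ and the forms $\bar a$, where $a$ runs over the left-hand sides of the extra equations. Each arc contributes at most $72$ indices, so $F(\Sigma)$ is narrow. We write $\varphi(\Sigma)=\varphi(F(\Sigma))$.

\begin{lemma}\label{step}
Let $\Sigma\subseteq\Sigma'$ be consistent $k_0$-variants. If the solution set of $\Sigma$ has dimension at most $1$, then $\varphi(\Sigma')\le\varphi(\Sigma)+1$.
\end{lemma}
\begin{proof}
Consider the span of the left-hand sides of the extra equations of $\Sigma'$. Its elements that lie in the row space of $\Sigma$ form a subspace of codimension at most $1$. Let $a$ be one of them. Writing $a$ as a combination of the rows of $\Sigma$ gives a dependency of $\Sigma'$, which uses at most $\varepsilon N$ checks by Lemma~\ref{generic}.

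Pass to linear parts on $\Lambda$. Check $j$ becomes $Mp_ju_j$, and all other rows of $\Sigma_0$ become zero. So $\bar a$ is the sum of an element of $F(\Sigma)$ and a short form, and this short form lies in $F(\Sigma')$. Thus $F(\Sigma')/F(\Sigma')_{\mathrm{sh}}$ is spanned by the image of $F(\Sigma)$ and at most one more vector.
\end{proof}

\begin{lemma}\label{rank}
Let $J$ be a set of at most $\varepsilon N$ gadgets whose sets $D_j$ are disjoint. Suppose that, for each $j\in J$, a $k_0$-variant $\Sigma$ has an extra equation on a nontrivial set of arcs of $E$ at a node of gadget $j$. Then $\varphi(\Sigma)\ge|J|/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{symbol}, and since $Z\in F(\Sigma)$, the space $F(\Sigma)$ contains for each $j\in J$ a form $f_j$ that is supported on $D_j$ and is not a multiple of $u_j$. These forms span a space $F$ of dimension $|J|$.

The coefficient vectors $\omega$ of the forms in $F_{\mathrm{sh}}$ constitute a vector space. Let $J'$ be the union of their supports. Some $\omega$ in this space has support exactly $J'$, so $|J'|\le\varepsilon N$. Suppose that a vector $\omega$ of the space is supported in $J$. By disjointness, each $\omega_ju_j$ is then a multiple of $f_j$, which forces $\omega=0$. Hence $\dim F_{\mathrm{sh}}\le|J'\setminus J|$.

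Apply \eqref{unique} to $J\cup J'$. An index that belongs only to $\Gamma_i$, with $i\in J'\setminus J$, has a nonzero coefficient in some form of $F$. So every index counted in \eqref{unique} lies in $\bigcup_{j\in J}D_j$. This gives $52(|J|+|J'\setminus J|)\le72|J|$, and thus $|J'\setminus J|\le|J|/2$. Therefore $\varphi(\Sigma)\ge\varphi(F)\ge|J|/2$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Theorem~\ref{upper}. For the lower bound, let $x^0=y^0,y^1,\dots,y^t$ be a path in the graph of $\pasep{n}$ with $t\le\gamma N/\log n$, where $\gamma>0$ is a sufficiently small constant. We prove the following statements by induction on $i$.
\begin{enumerate}
\item[(A$_i$)] There is a $\lfloor k_0/2\rfloor$-variant $\Sigma_i$ with $\varphi(\Sigma_i)\le i+1$ whose solution set contains $y^i$ and has dimension at most $1$.
\item[(B$_i$)] Fewer than $72^2(2i+5)$ gadgets contain a node that is anomalous at $y^i$.
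\end{enumerate}
The system $\Sigma_0$ satisfies (A$_0$).

Suppose that (A$_i$) holds and (B$_i$) fails. Each $D_j$ meets at most $72^2$ of the sets $D_{j'}$. So we can greedily choose $2i+5$ gadgets with anomalous nodes whose sets $D_j$ are disjoint. For each of them, add to $\Sigma_i$ an equation $x(I)=y^i(I)$ that witnesses an anomaly. These equations have total size at most $7(2i+5)\le k_0/2$. The result $\Sigma'$ is therefore a $k_0$-variant, and $y^i$ satisfies it. Lemma~\ref{step} gives $\varphi(\Sigma')\le i+2$, while Lemma~\ref{rank} gives $\varphi(\Sigma')\ge i+5/2$. This contradiction proves (B$_i$).

Now let $i<t$. By (B$_i$), the vertex $y^i$ has $O((i+1)\log n)$ anomalous nodes. By Lemma~\ref{edges}, the line through $y^i$ and $y^{i+1}$ is the solution set of an $O((i+1)\log n)$-variant $\Sigma_{i+1}$. For small $\gamma$ this is a $\lfloor k_0/2\rfloor$-variant. The system $\Sigma_i\cup\Sigma_{i+1}$ is then a $k_0$-variant satisfied by $y^i$. Monotonicity and Lemma~\ref{step} give
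\[
\varphi(\Sigma_{i+1})\le\varphi(\Sigma_i\cup\Sigma_{i+1})\le\varphi(\Sigma_i)+1,
\]
which proves (A$_{i+1}$).

For large $n$, statement (B$_t$) leaves a gadget with no anomalous node, so $y^t$ is not a tour. Hence $\tau_n>\gamma N/\log n=\Omega(n/\log^2n)$.
\end{proof}

\section{Conclusions}\label{sec:final}

The diameter of $\pasep{n}$ and the largest distance from a vertex to the tours are both linear in $n$, up to a factor $\log^2n$. In particular, no neighborhood of a tour of radius $n^{1-\eta}$, with $\eta>0$ fixed, meets all orbits of vertices when $n$ is large. These results concern the graph that is searched in \cite{VBMGG}. They give no new bound on the integrality gap itself.

Three questions remain open. The first is whether the diameter is $\Theta(n)$. Both logarithms in our bound come from the size of the gadgets. The second is whether a nearly linear lower bound holds for the symmetric subtour polytope, for which we have proved only the upper bound. The third is whether the conjecture of \cite{VBMGG} already fails for some $n<9$.

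\end{document}
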